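\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{A_\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Laplacian Smoothing RMSProp and Adam:\\ A Sharp Convergence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when RMSProp and Adam still converge if the stochastic gradient is first multiplied by a fixed matrix $B^{-1}$, as in the Laplacian smoothing RMSProp of Osher et al. For small steps and slow averaging, the answer is the sign of one explicit number: the smaller of the diagonal dominance margin of $B$ and its positivity margin in an inner product set by the noise. If this number is positive, the usual rate $T^{-1/4}$ holds for every smooth objective that is bounded below. If it is negative, the loss can tend to infinity on a smooth convex objective. For noise with uncorrelated coordinates, the one-dimensional Laplacian passes this test for every smoothing parameter $\sigma$. Its high order and multi-dimensional versions do not, and neither does smoothing after the normalization. With correlated noise, the one-dimensional method can fail for every $\sigma>0$. On quadratic objectives, this failure begins at condition number $(2+1/\sigma)^2$, up to an additive error of $3$.
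\end{abstract}

\section{Introduction}
Laplacian smoothing (LS) \cite{LS} replaces a stochastic gradient $g\in\R^m$ by $\A^{-1}g$, where
\[
\A=I-\sigma\mathbf L,\qquad (\mathbf Lx)_i=x_{i-1}-2x_i+x_{i+1},
\]
and the indices are periodic. Since $\A$ is positive definite, the theory of stochastic gradient descent (SGD) carries over to the smoothed method. LS is also used inside adaptive methods. The experiments on adversarial networks and reinforcement learning in \cite{LS} use LS-RMSProp, which feeds $\A^{-1}g$ to RMSProp \cite{RMS}. The same construction is applied to Adam \cite{Adam} in \cite{DP}.
\medskip

Positive definiteness no longer settles the matter here. The gradient is multiplied by $\A^{-1}$ and then by a diagonal matrix that the algorithm chooses, and a product of two positive definite matrices can turn a gradient by more than a right angle. This leads to our question: {\bf Do RMSProp and Adam converge when they are fed a smoothed gradient, and which property of the smoothing operator decides this?}
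\medskip

The deciding property is positivity in two norms at once. Where the gradient is large relative to the noise, the update resembles a sign and calls for an $\ell_1$ condition. Where it is small, the update is nearly linear and calls for a weighted $\ell_2$ condition. We show that these two extremes control everything between them.

\subsection{Our contribution}
For every invertible matrix $B$ and noise covariance $\Sigma$ we define a margin $\gamma$. We prove convergence when $\gamma>0$ and construct a divergent convex example when $\gamma<0$ (Theorem~\ref{thm:main}). For LS, we obtain the following results.
\begin{itemize}
\item If $\Sigma$ has nonnegative entries, then $\gamma>3/4$ for all $\sigma$ and $m$. Also, $\gamma>0$ for all $\sigma$ and $m$ if $\Sigma$ has condition number at most $17$.
\item For every $\sigma>0$, two negatively correlated coordinates can cause divergence.
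\item Smoothing of order $n\geq2$ can diverge, even without noise, once $\sigma>1/(4^n-2\binom{2n}{n})$. This threshold is sharp.
\item On grids of dimension at least two, LS can diverge under independent Gaussian noise.
\item Quadratic objectives with condition number at most $(2+1/\sigma)^2-3$ tolerate every noise covariance. This is false from condition number $(2+1/\sigma)^2+2$ on.
\end{itemize}

\subsection{Related work}
Three lines of research bear on the question: gradient smoothing, adaptive step sizes, and the stability of saturated systems.
\medskip

Guarantees for LS are available for gradient descent and SGD \cite{LS}, private SGD \cite{DP}, and Langevin sampling \cite{LD}. In these results the update is linear in the gradient. The adaptive variants in \cite{LS,DP} are studied by experiment, and we know of no convergence or divergence theorem for them. Nicolet et al.\ \cite{Nic} observed that the coordinatewise scaling of Adam disturbs Laplacian smoothed updates of meshes, and replaced it by a uniform scaling.
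\medskip

Adam without smoothing can diverge for fixed averaging parameters \cite{Reddi}, but has convergence guarantees when its second moment is averaged slowly enough \cite{Def,Zhang}. Li and Lin \cite{LiLin} obtained the rate $\tilde O(\sqrt m\,T^{-1/4})$ in the $\ell_1$ norm for RMSProp. These analyses use that a positive diagonal scaling of the gradient has nonnegative inner product with the gradient. Smoothing destroys this property, and slow averaging does not cure the resulting divergence. We borrow the auxiliary sequence that removes momentum from this literature; see \cite{LiLin}. The averaged update in Eq.~(\ref{eq:phi}) appears, for $B=I$, in \cite{BH}. A related failure, caused by unequal adaptive rates at different nodes, occurs in decentralized Adam \cite{Chen}.
\medskip

In control theory, diagonally dominant matrices are standard multipliers for repeated monotone nonlinearities \cite{DAm}, and diagonal stability is a standard tool for saturated systems \cite{KB}. Our Proposition~\ref{prop:key} is an inequality of this kind. Its proof uses the truncation behind real interpolation between $\ell_1$ and $\ell_2$ \cite{BL}. The angle argument in Theorem~\ref{thm:quad}(i) goes back to Strang \cite{Strang} and Gustafson \cite{Gus}.

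\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\kappa(\cdot)$ for the condition number. Products, quotients, powers and roots of vectors are taken coordinatewise. A function is $L$-smooth if its gradient is $L$-Lipschitz. When $\A$ appears, $m\geq3$ and $\sigma>0$, and $\alpha\in(0,1)$ is defined by $\alpha+\alpha^{-1}=2+1/\sigma$. Multiplying by $\A$ verifies that
\begin{equation}\label{eq:green}
(\A^{-1})_{ij}=\frac1{\sqrt{1+4\sigma}}\sum_{l\in\Z}\alpha^{|i-j+lm|}.
\end{equation}
Positive constants $c,C$ may change from line to line. They may depend on all the data of the problem, including $m$ and the initial point. They never depend on the step size $\eta$, the averaging rate $h$, or the number of iterations.

\subsection{Organization}
Section~\ref{sec:alg} presents the algorithm and the criterion. Section~\ref{sec:noise} evaluates the criterion for $\A$, and section~\ref{sec:op} does so for other smoothing operators. Section~\ref{sec:conv} contains the convergence analysis and the quadratic case. Section~\ref{sec:disc} discusses a repair and what remains open. The longer proofs are in section~\ref{sec:app}.

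\section{Laplacian Smoothing RMSProp and Adam}\label{sec:alg}
We minimize $F:\R^m\to\R$ using stochastic gradients $\nabla F(w^k)+\xi^k$. The $\xi^k$ are independent and identically distributed, with mean zero, covariance $\Sigma$, and finite twelfth moment. This includes exact gradients and the Gaussian model of \cite{LS}. Remark~\ref{rem:batch} treats minibatch noise.

\begin{algorithm}[h]
\caption{Adam with smoothing matrix $B$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} an invertible matrix $B$, a point $w^0$, and $\eta>0$, $\mu\in[0,1)$, $h\in(0,1)$, $\epsilon>0$.
\State Set $p^{-1}=v^{-1}=0$.
\For{$k=0,1,2,\dots$}
\State $d^k=B^{-1}(\nabla F(w^k)+\xi^k)$
\State $p^k=\mu p^{k-1}+(1-\mu)d^k$,\quad $v^k=(1-h)v^{k-1}+h(d^k)^2$
\State $u^k=p^k/\sqrt{v^k+\epsilon}$,\quad $w^{k+1}=w^k-\eta u^k$
\EndFor
\end{algorithmic}
\end{algorithm}

The usual parameters of Adam are $\beta_1=\mu$ and $\beta_2=1-h$. We put $\epsilon$ under the root and omit bias correction. LS-Adam is the case $B=\A$, and LS-RMSProp has $\mu=0$ in addition. Set
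\begin{equation}\label{eq:phi}
s_i=\sqrt{(B^{-1}\Sigma B^{-\top})_{ii}+\epsilon},\qquad S=\operatorname{diag}(s),\qquad \phi(x)=\frac{x}{\sqrt{x^2+s^2}}.
\end{equation}
We write $x(w)=B^{-1}\nabla F(w)$ and $x^k=x(w^k)$, and measure stationarity by
\[
\G(w)=\ip{x(w)}{\phi(x(w))}.
\]
This quantity is comparable to $\min\{\|\nabla F(w)\|,\|\nabla F(w)\|^2\}$.

\begin{definition}[Margin]
The margin of $(B,\Sigma)$ is $\gamma=\min\{\gamma_1,\gamma_2\}$, where
\[
\gamma_1=\min_j\Big(B_{jj}-\sum_{i\neq j}|B_{ij}|\Big),\qquad
\gamma_2=\min_{\|y\|=1}\ip{S^{-1/2}BS^{1/2}y}{y}.
\]
\end{definition}

\begin{theorem}[Convergence criterion]\label{thm:main}
Fix $B$, $\mu$, $\epsilon$ and the law of the noise, and put $\theta=\eta h^{-3/2}$.
\begin{enumerate}
\item[(i)] Suppose $\gamma>0$. Let $F$ be $L$-smooth with $\Delta=F(w^0)-\inf F<\infty$. Then for $h\leq c$, $\theta\leq c$ and all $T\geq1$,
\begin{equation}\label{eq:rate}
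\frac1T\sum_{k<T}\E\G(w^k)\leq\frac2\gamma\left(\frac{\Delta+C\theta}{\eta T}+\frac{16mL\eta}{(1-\mu)^2}+Ch^2\right).
\end{equation}
\item[(ii)] Suppose $\gamma<0$. There are a convex, coercive, $1$-smooth $F$ with a unique minimizer, a nonempty open set $U$, and $b>0$ such that for every $w^0\in U$,
\[
\mathbb P\big(F(w^k)\geq b\eta k\text{ for all }k\geq0\big)\longrightarrow1
\qquad\text{as }h\to0\text{ and }\eta/h\to0.
\]
\end{enumerate}
\end{theorem}

Part (i) is proved in section~\ref{sec:conv} and part (ii) in the appendix. Since $\eta/h=\theta\sqrt h$, part (ii) covers the tunings of part (i) as $h\to0$.
\medskip

To read off a rate, let $\Delta>0$, and take $h=T^{-3/10}$ and $\eta=\frac{1-\mu}4\sqrt{\Delta/(mLT)}$. Let $X=\frac1T\sum_{k<T}\E\|x^k\|_1$. By Cauchy--Schwarz, $X^2$ is at most $X+\|s\|_1$ times the left side of Eq.~(\ref{eq:rate}). Hence, as $T\to\infty$,
\[
\frac1T\sum_{k<T}\E\|B^{-1}\nabla F(w^k)\|_1\leq(4+o(1))\sqrt{\frac{\|s\|_1}{\gamma(1-\mu)}}\left(\frac{mL\Delta}{T}\right)^{1/4}.
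\]
For $B=I$ we have $\gamma=1$, and this has the order of the leading term in \cite{LiLin}.

\subsection{An $\ell_1$/$\ell_2$ estimate for the averaged update}
The margin is exactly the worst-case rate of descent of the averaged update.

\begin{proposition}\label{prop:key}
We have $\displaystyle\inf_{x\neq0}\frac{\ip{Bx}{\phi(x)}}{\ip{x}{\phi(x)}}=\gamma$.
\end{proposition}

\begin{proof}
Fix $x$ and $\tau>0$. Let $y=y_\tau$ be the vector $S^{-1}x$ with its entries clipped to $[-\tau,\tau]$, and let $z=x-Sy$. Then $|y_j|\leq\tau$ and $z_jy_j=\tau|z_j|$, so
\[
\ip{Bz}{y}\geq\tau\sum_j|z_j|\Big(B_{jj}-\sum_{i\ne j}|B_{ij}|\Big)\geq\gamma_1\ip zy .
\]
Also $\ip{BSy}{y}\geq\gamma_2\ip{Sy}{y}$. Both $\ip zy$ and $\ip{Sy}y$ are nonnegative, so adding gives $\ip{Bx}{y_\tau}\geq\gamma\ip{x}{y_\tau}$.

The function $\psi(t)=t/\sqrt{1+t^2}$ is odd, is concave for $t\geq0$, and has $\psi'(\infty)=0$. Thus $\psi(t)=\int_0^\infty\min\{t,\tau\}|\psi''(\tau)|\,d\tau$ for $t\geq0$, and $\phi(x)=\int_0^\infty y_\tau|\psi''(\tau)|\,d\tau$. Integrating in $\tau$ shows that the infimum is at least $\gamma$.

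For the reverse inequality, take $x=tS^{1/2}y$ with $y$ a minimizer in the definition of $\gamma_2$. The quotient tends to $\gamma_2$ as $t\to0$. Next take $x=t^2e_j-t\sum_{i\neq j}\operatorname{sign}(B_{ij})e_i$ with $j$ a minimizer in the definition of $\gamma_1$. The quotient tends to $\gamma_1$ as $t\to\infty$.
\end{proof}

\section{The Role of the Noise}\label{sec:noise}
For $B=\A$ we have $\gamma_1=1$ for every $\sigma$, so only $\gamma_2$ is in question. It is small when neighboring coordinates have very different noise levels. Smoothing tends to equalize these levels, and for uncorrelated noise it always does so enough.

\begin{theorem}\label{thm:noise}
Let $B=\A$.
\begin{enumerate}
\item[(i)] If all entries of $\Sigma$ are nonnegative, then $\gamma\geq1+2\sigma-\sqrt{4\sigma^2+\sigma}>3/4$.
\item[(ii)] If $\Sigma\succ0$ and $\kappa=\kappa(\Sigma)$ satisfies $\sqrt\kappa-1/\sqrt\kappa<(2+1/\sigma)^2$, then $\gamma>0$. This holds for every $\sigma$ if $\kappa\leq17$.
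\item[(iii)] If $\Sigma=\nu^2(e_1-e_3)(e_1-e_3)^\top$ and $\nu$ is large, then $\gamma<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The quadratic form defining $\gamma_2$ is
\begin{equation}\label{eq:form}
(1+2\sigma)\|y\|^2-\sigma\sum_i\Big(\sqrt{s_i/s_{i+1}}+\sqrt{s_{i+1}/s_i}\Big)y_iy_{i+1}.
\end{equation}
Let $\varrho\geq1$ be the largest of the ratios $s_{i\pm1}/s_i$. Then
\begin{equation}\label{eq:ratio}
\gamma_2\geq1+2\sigma-\sigma(\varrho^{1/2}+\varrho^{-1/2}),
\end{equation}
and the right side is positive exactly when $\varrho<\alpha^{-2}$.

For (i), Eq.~(\ref{eq:green}) gives $0<(\A^{-1})_{i\pm1,j}\leq\alpha^{-1}(\A^{-1})_{ij}$. All terms in
\[
s_i^2=\epsilon+\sum_{j,l}(\A^{-1})_{ij}(\A^{-1})_{il}\Sigma_{jl}
\]
are nonnegative, so $\varrho\leq\alpha^{-1}$. It remains to note that $\sigma(\alpha^{1/2}+\alpha^{-1/2})=\sqrt{4\sigma^2+\sigma}$ lies strictly between $2\sigma$ and $2\sigma+1/4$. Part (ii) is proved in the appendix.

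For (iii), the vector $z=\A^{-1}(e_1-e_3)$ is nonzero, and $z_2=0$ by reflection symmetry. So there are neighbors $i,j$ with $z_i=0\neq z_j$, and $s_j/s_i\to\infty$ as $\nu\to\infty$. The form (\ref{eq:form}) is then negative at $y=e_i+e_j$.
\end{proof}

\begin{remark}
As $\sigma\to0$, part (ii) allows $\kappa$ up to $(1+o(1))\sigma^{-4}$, and this is asymptotically sharp. Let $m$ be even and $\Sigma=\nu^2\A W\A$, where $W$ is diagonal with entries alternating between $1$ and some $t>\alpha^{-4}$. For large $\nu$, the form (\ref{eq:form}) is negative on constant vectors, while $\kappa(\Sigma)\leq(1+4\sigma)^2t$.
\end{remark}

\begin{remark}
In private training \cite{DP}, the covariance is $\Sigma_0+\nu^2I$, where $\Sigma_0$ comes from sampling and $\nu^2I$ is injected. By part (ii), the margin is positive for every $\sigma$ as soon as $\Sigma_0\preceq16\nu^2I$.
\end{remark}

\section{The Choice of Smoothing Operator}\label{sec:op}
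We now examine three natural modifications of LS. Each of them loses the guarantee of Theorem~\ref{thm:noise}(i).

\subsection{High order smoothing}
The operators $I+\sigma(-\mathbf L)^n$ were proposed in \cite{LS} as generalizations of $\A$.

\begin{proposition}\label{prop:order}
Let $B=I+\sigma(-\mathbf L)^n$ and $m\geq2n+1$. Then
\[
\gamma\leq1-\sigma\left(4^n-2\binom{2n}n\right)
\]
for every $\Sigma$, with equality if $\Sigma=\nu^2I$, $\nu\geq0$.
\end{proposition}

\begin{proof}
The nonzero entries in a column of $(-\mathbf L)^n$ are $(-1)^j\binom{2n}{n+j}$ for $|j|\leq n$. Their absolute values sum to $4^n$, so the right side is $\gamma_1$, and it is at most $1$. If $\Sigma=\nu^2I$, then $S$ is a multiple of $I$ and $\gamma_2=\lambda_{\min}(B)=1$.
\end{proof}

The critical value of $\sigma$ is thus $1/4$ for $n=2$ and $1/24$ for $n=3$.

\subsection{Smoothing after the normalization}
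One could compute the Adam direction $u^k$ from the raw gradients and then set $w^{k+1}=w^k-\eta\A^{-1}u^k$. In the variable $y=\A w$, this is Algorithm~\ref{alg} for the objective $F(\A^{-1}y)$ with $B=\A^{-1}$. The columns of this matrix are positive and sum to one. By Eq.~(\ref{eq:green}),
\[
\gamma_1=2(\A^{-1})_{11}-1\longrightarrow\frac2{\sqrt{1+4\sigma}}-1\qquad(m\to\infty).
\]
So for $\sigma>3/4$ and large $m$, this variant can diverge even with exact gradients.

\subsection{Multi-dimensional smoothing}
Weights often come in arrays, which suggests using the nearest neighbor Laplacian $\mathbf L_D$ of the periodic grid $\Z_N^D$. The matrix $I-\sigma\mathbf L_D$ still has $\gamma_1=1$. However, its Green's function is sharply peaked, so it does not equalize the noise enough.

\begin{theorem}\label{thm:dim}
For every $D\geq2$ there are $N$, $\sigma$ and a diagonal $\Sigma\succ0$ for which $B=I-\sigma\mathbf L_D$ has $\gamma<0$.
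\end{theorem}

We prove this in the appendix. Raising the order does not help. Let $n\geq2$ and let $N\geq4$ be even. The eigenvalues of $-\mathbf L_D$ lie in $[0,4D]$, have mean $2D$, and include $4D$ and an interior point. So the diagonal entries of $(-\mathbf L_D)^n$ are less than $(4D)^n/2$, while its absolute column sums are at least $(4D)^n$. Hence $\gamma_1<0$ for large $\sigma$. We conclude that \emph{among the operators $I+\sigma(-\mathbf L_D)^n$, only $n=D=1$ has a positive margin for all $\sigma$, all grid sizes and all diagonal $\Sigma$.}

\section{Convergence Analysis}\label{sec:conv}
An arbitrary diagonal scaling of $x^k$ can point uphill. We must therefore show that the scaling used by the algorithm stays close to the one in $\phi$, without assuming bounded gradients. The next lemma, proved in the appendix, does this for a general Lyapunov function.

\begin{lemma}\label{lem:descent}
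Let $F$ be $L$-smooth and let $V\geq0$ be $L_V$-smooth. Put $P(w)=\ip{\nabla V(w)}{\phi(x(w))}$. Suppose there is $K\geq1$ such that, on a fixed set containing all the iterates,
\begin{equation}\label{eq:angle}
\|\nabla V\|\leq K\|x\|,\qquad \|\nabla V\|\,\|\phi(x)\|\leq KP .
\end{equation}
Then for $h\leq c$, $\theta\leq c$ and all $T\geq1$,
\[
\frac12\E V(w^T)+\frac\eta2\sum_{k<T}\E P(w^k)\leq V(w^0)+C\theta+\eta T\left(\frac{16mL_V\eta}{(1-\mu)^2}+Ch^2\right).
\]
\end{lemma}

We will also use two bounds that follow by looking at the largest coordinate of $x$:
\begin{equation}\label{eq:elem}
\|\phi(x)\|\geq c\min\{1,\|x\|\},\qquad \ip{x}{\phi(x)}\geq c\|x\|\,\|\phi(x)\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $V=F-\inf F$, so that $\nabla V=Bx$. Proposition~\ref{prop:key} gives $P\geq\gamma\G$. Together with Eq.~(\ref{eq:elem}), this implies Eq.~(\ref{eq:angle}). Lemma~\ref{lem:descent} then gives Eq.~(\ref{eq:rate}).
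\end{proof}

\begin{remark}\label{rem:batch}
The conditional law of $\xi^k$ may depend on $w^k$. The proof only uses that it has mean zero and uniformly bounded twelfth moments, and that the resulting vector $s(w)$ is Lipschitz in $w$. Part (i) then holds with $\gamma$ replaced by its infimum over $w$, if this is positive. This covers independently sampled minibatches for a finite sum of smooth losses $f_i$ with $\nabla f_i-\nabla F$ bounded.
\end{remark}

\subsection{Exact gradients}
Without noise, RMSProp needs no restriction on $h$, and a small $\epsilon$ costs only a logarithm. The following applies to $\A$ for every $\sigma$.

\begin{proposition}
Let $\Sigma=0$, $\mu=0$ and $\gamma_1>0$, and fix any $h\in(0,1)$. Let $F$ be $L$-smooth and bounded below, with $\|x(w)\|_\infty\leq G$ for all $w$. Put $\Lambda=1+\log(1+G^2/\epsilon)$. There is $C_h$, independent of $\eta$, $T$ and $\epsilon$, such that
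\[
\frac1T\sum_{k<T}\|x^k\|_1\leq C_h\Big(\frac1{\eta T}+\Lambda\eta+\frac\Lambda T+\sqrt\epsilon\Big).
\]
\end{proposition}

\begin{proof}
Let $a^k=v^k+\epsilon$. Since $|u_i^k|\leq h^{-1/2}$, we have $\|x^k-x^{k-1}\|\leq C_h\eta$. Minkowski's inequality gives $(a_j^k)^{1/2}\leq|x_j^k|+C_h\eta+\sqrt\epsilon$. Therefore
\[
x_j^ku_j^k\geq2|x_j^k|-(a_j^k)^{1/2}\geq|x_j^k|-C_h\eta-\sqrt\epsilon .
\]
Next, $h(u_i^k)^2\leq1-(1-h)a_i^{k-1}/a_i^k\leq h+(1-h)\log(a_i^k/a_i^{k-1})$, so
\[
|u_i^k|\leq\frac{1+(u_i^k)^2}2\leq1+\frac{1-h}{2h}\log\frac{a_i^k}{a_i^{k-1}} .
\]
As $0\leq\log(a_i^k/\epsilon)\leq\Lambda$, summation by parts gives $\sum_{k<T}|x_j^k||u_i^k|\leq\sum_{k<T}|x_j^k|+C_h\Lambda(1+\eta T)$. We apply the first estimate to the diagonal of $B$ and this one off the diagonal, and obtain
\[
\sum_{k<T}\ip{Bx^k}{u^k}\geq\gamma_1\sum_{k<T}\|x^k\|_1-C_h\big(\Lambda(1+\eta T)+T\sqrt\epsilon\big).
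\]
By smoothness, the left side is at most $(F(w^0)-\inf F)/\eta+C_h\eta T$.
\end{proof}

\subsection{Quadratic functions}
The objective in Theorem~\ref{thm:main}(ii) is not strongly convex. We now show that correlated noise also defeats LS-Adam on quadratics, unless they are well conditioned.

\begin{theorem}\label{thm:quad}
Let $B=\A$ and $F(w)=\frac12\ip{w}{Hw}$ with $H\succ0$. Let $\kappa\geq1$.
\begin{enumerate}
\item[(i)] Suppose $\sqrt\kappa+1/\sqrt\kappa<2+1/\sigma$. For every $H$ with $\kappa(H)=\kappa$, every $\Sigma$ and every $w^0$, if $h,\theta\leq c$ then
\begin{equation}\label{eq:quad}
\frac1T\sum_{k<T}\E\G(w^k)\leq C\Big(\frac1{\eta T}+\eta+h^2\Big)\qquad\text{for all }T\geq1.
\end{equation}
\item[(ii)] Suppose $\sqrt\kappa-1/\sqrt\kappa>2+1/\sigma$ and $m$ is even. There are $H$ with $\kappa(H)=\kappa$, Gaussian noise, $w^0$ and $b>0$ such that, if $h,\theta\leq c$, then
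\[
\E\G(w^k)\geq b\qquad\text{for all }k\leq\frac{c}{\eta(\eta+h^2)} .
\]
In particular, Eq.~(\ref{eq:quad}) fails for every choice of the constants.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By the Kantorovich inequality, the angle between $y$ and $Hy$ has cosine at least $2\sqrt\kappa/(1+\kappa)$. Since $\kappa(\A)\leq1+4\sigma$, the angle between $y$ and $\A^{-1}y$ has sine at most $2\sigma/(1+2\sigma)$. The hypothesis says that the first bound exceeds the second. So the sum of the two angles stays uniformly below $\pi/2$, and $\ip{\A^{-1}y}{Hy}\geq c\|y\|^2$.

Let $\Psi(w)=\sum_i\sqrt{x_i(w)^2+s_i^2}$, and write $\phi=\phi(x(w))$. Then $\nabla\Psi=H\A^{-1}\phi$ is Lipschitz and $\ip{\nabla\Psi}{\phi}\geq c\|\phi\|^2$. On the other hand,
\[
\ip{\nabla F}{\phi}-\G=\sigma\sum_jx_j(2\phi_j-\phi_{j-1}-\phi_{j+1}).
\]
The right side is at least $-C\|x\|^2$. It is also at least $-2\sigma\|s\|_1$, because $|\phi_j|\leq1$ and $x_j\phi_j\geq|x_j|-s_j$. By Eq.~(\ref{eq:elem}) it is at least $-C\|\phi\|^2$. For a large constant $M$, the function $V=F+M\Psi$ therefore satisfies $P\geq\G$ and Eq.~(\ref{eq:angle}). Lemma~\ref{lem:descent} gives the claim.
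\medskip

(ii) Let $\mathbf e$ and $\mathbf o$ be the indicator vectors of the even and odd indices, normalized to length one, and let $\Pi$ be their span. Choose
\[
H=I+\frac{\kappa-1}{\kappa+1}(\mathbf o-\sqrt\kappa\,\mathbf e)(\mathbf o-\sqrt\kappa\,\mathbf e)^\top,\qquad \xi^k=\nu\zeta_k\A\mathbf e,
\]
with $\zeta_k$ standard normal. Then $\kappa(H)=\kappa$, and iterates started in $\Pi$ remain in $\Pi$. Since $(1+4\sigma)\A^{-1}\mathbf o=(1+2\sigma)\mathbf o+2\sigma\mathbf e$, the hypothesis gives
\[
\ip{\mathbf o}{\A^{-1}H\mathbf o}=\frac{2\kappa(1+2\sigma)-2\sigma\sqrt\kappa(\kappa-1)}{(1+4\sigma)(\kappa+1)}<0 .
\]
On odd indices $s_i=\sqrt\epsilon$, and on even indices $s_i\to\infty$ with $\nu$. For large $\nu$, the restriction $J$ of $S^{-1}\A^{-1}H$ to $\Pi$ thus has negative trace and positive determinant. Both of its eigenvalues have negative real part. By Lyapunov's theorem, there is a positive definite quadratic form $Q$ on $\Pi$ with $\ip{\nabla Q(w)}{Jw}=-2\|w\|^2$. Extend $Q$ to a positive definite form on $\R^m$.

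On $\Pi$ we have $\phi(x(w))=Jw+O(\|w\|^3)$. So for some $q>0$, $\ip{\nabla Q}{\phi}\leq-\|w\|^2$ on $\Pi\cap\{Q\leq q\}$. The function $V=(q-Q)_+^2$ has a Lipschitz gradient. On $\Pi$ it satisfies $P\geq2(q-Q)_+\|w\|^2$ and $\|\nabla V\|\leq C(q-Q)_+\|w\|$, and hence Eq.~(\ref{eq:angle}).

Take $w^0\in\Pi$ with $Q(w^0)\geq q$. If $c$ is small enough, then in the stated range of $k$ Lemma~\ref{lem:descent} gives
\[
\E V(w^k)\leq C\theta+Ck\eta(\eta+h^2)\leq q^2/8 .
\]
By Markov's inequality, $Q(w^k)>q/2$ with probability at least $1/2$, and $\G$ is bounded away from zero on $\{Q>q/2\}$. This proves the lower bound. When $T$ is at the end of the range, the right side of Eq.~(\ref{eq:quad}) is $O(\eta+h^2)$, so Eq.~(\ref{eq:quad}) fails.
\end{proof}

Squaring the hypotheses shows that (i) applies if $\kappa\leq(2+1/\sigma)^2-3$, and (ii) applies if $\kappa\geq(2+1/\sigma)^2+2$. Table~\ref{tab} gives numerical values. The LS-RMSProp experiments in \cite{LS} use $\sigma=1$ and $\sigma=3$.

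\begin{table}[h]
\centering
\caption{Bounds from Theorems~\ref{thm:noise} and \ref{thm:quad}, rounded conservatively.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\sigma$ & 1&2&3&4&5\\
\midrule
Lower bound on $\gamma$ for diagonal $\Sigma$ &0.763&0.757&0.755&0.753&0.753\\
$\gamma>0$ if $\kappa(\Sigma)$ is at most &82&41&31&27&25\\
Eq.~(\ref{eq:quad}) holds if $\kappa(H)$ is at most &6.8&3.9&3.1&2.6&2.4\\
Eq.~(\ref{eq:quad}) can fail if $\kappa(H)$ is at least &11.0&8.2&7.4&7.0&6.7\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}\label{sec:disc}
\subsection{Smoothing under arbitrary noise}
No other choice of smoothing matrix removes the dependence on the noise.

\begin{proposition}
The margin is positive for every $\Sigma\succ0$ if and only if $B$ is diagonal with positive diagonal entries. If $B$ is not diagonal, the margin is negative for some $\Sigma\succ0$.
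\end{proposition}

\begin{proof}
For diagonal $B$ we have $\gamma=\min_jB_{jj}$. Suppose $B_{ij}\neq0$ with $i\neq j$, and take $\Sigma=B(I+te_je_j^\top)B^\top$. As $t\to\infty$ we have $s_j/s_i\to\infty$. The $(i,j)$ entry of the symmetric part of $S^{-1/2}BS^{1/2}$ is then unbounded, while its diagonal is fixed. Hence $\gamma_2\to-\infty$.
\end{proof}

There is a simple repair outside the form of Algorithm~\ref{alg}: apply $\A^{-1/2}$ both before and after the normalization. This is ordinary Adam for $F(\A^{-1/2}y)$, which is the change of variables used in \cite{LS} to study step sizes. Its margin is $1$ for every $\Sigma$, and it costs one more pair of fast Fourier transforms per step.

\subsection{Conclusion}
Whether a linear smoother can be placed in front of RMSProp or Adam is decided by its $\ell_1$ margin and its noise-weighted $\ell_2$ margin. The original design of LS-RMSProp passes the test under all uncorrelated noise, and the three modifications in section~\ref{sec:op} do not. We have not treated the boundary case $\gamma=0$. Our stochastic convergence results do not cover $\eta\gg h^{3/2}$, which includes the very long memory of AdaGrad. The exact threshold inside the gap of Theorem~\ref{thm:quad} is also open.

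\section{Appendix}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:descent}}
Let $\E_k$ denote expectation given $\xi^0,\dots,\xi^{k-1}$. We take $h$ and $\theta$ small, and read inequalities between vectors coordinatewise. Put
\[
a^k=v^k+\epsilon,\quad r^k=\sqrt{(x^k)^2+s^2},\quad q^k=\frac{d^k}{\sqrt{a^k}},\quad \omega^k=\sqrt{\frac{a^{k-1}}{a^k}}-1,\quad R_k=1+\|\nabla V(w^k)\| .
\]
Set $u^{-1}=0$, $r^{-1}=r^0$, $R_{-1}=R_0$ and $\mathcal R=\sum_{k<T}\E R_k$. Note that
\[
a^k=(1-h)a^{k-1}+h((d^k)^2+\epsilon),\qquad \E_k[(d^k)^2+\epsilon]=(r^k)^2 .
\]

\paragraph{Step 1: the iterates move slowly.}
We have $(q^k)^2\leq1/h$, $(1+\omega^k)^2\leq1/(1-h)$, and
\begin{equation}\label{eq:urec}
u^k=\mu(1+\omega^k)u^{k-1}+(1-\mu)q^k .
\end{equation}
For small $h$, convexity of the square gives
\begin{equation}\label{eq:usq}
(u^k)^2\leq\tfrac{1+\mu}2(u^{k-1})^2+(1-\mu)(q^k)^2 .
\end{equation}
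Hence $(u^k)^2\leq2/h$ and $\|w^{k+1}-w^k\|\leq C\theta h$. Both $r_i^k$ and $R_k$ are Lipschitz functions of $w^k$ that are bounded away from zero. So, for every realization of the noise,
\begin{equation}\label{eq:slow}
|\log(r_i^k/r_i^{k-1})|+|\log(R_k/R_{k-1})|\leq C\theta h .
\end{equation}

\paragraph{Step 2: the running average tracks the second moment.}
Fix a coordinate and omit its index. Define
\[
X_k=\frac{a^k}{(r^k)^2}-1,\qquad Z_k=\frac{(d^k)^2+\epsilon}{(r^k)^2}-1,\qquad \rho_k=(1-h)\Big(\frac{r^{k-1}}{r^k}\Big)^2 .
\]
Then $\E_kZ_k=0$, $\E_kZ_k^6\leq C$, $|X_{-1}|\leq1$, and
\[
X_k=\rho_kX_{k-1}+(\rho_k-1+h)+hZ_k .
\]
By Eq.~(\ref{eq:slow}), $|\rho_k-1+h|\leq C\theta h$ and $\rho_k\leq1-h/2$. Let $Y_{-1}=0$ and $Y_k=\rho_kY_{k-1}+hZ_k$. Then
\begin{equation}\label{eq:XY}
|X_k-Y_k|\leq(1-h/2)^{k+1}+C\theta .
\end{equation}
The quantities $\rho_k$, $Y_{k-1}$ and $R_k$ do not depend on $\xi^k$. The inequality $(a+b)^6\leq a^6+6a^5b+C(a^4b^2+b^6)$ and Young's inequality give
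\[
\E_kY_k^6\leq(1-h/2)Y_{k-1}^6+Ch^2Y_{k-1}^4+Ch^6\leq(1-h/4)Y_{k-1}^6+Ch^4 .
\]
Multiply by $R_k$, use $R_k\leq(1+h/8)R_{k-1}$, take expectations and sum. This gives $\sum_{k<T}\E R_kY_k^6\leq Ch^3\mathcal R$.

Let $\delta=1/(8K)$. Let $\chi_k$ be the indicator of the event that $|a_i^{k-1}/(r_i^k)^2-1|>\delta$ for some $i$. It does not depend on $\xi^k$. For $k\geq C/h$, Eqs.~(\ref{eq:slow}) and (\ref{eq:XY}) show that $\chi_k=1$ forces $|Y_{k-1}|\geq\delta/2$ in some coordinate. For $k<C/h$, Eq.~(\ref{eq:slow}) shows that $R_k$ is bounded by a constant. Therefore
\begin{equation}\label{eq:bad}
\mathcal B:=\sum_{k<T}\E R_k\chi_k\leq C/h+Ch^3\mathcal R .
\end{equation}

\paragraph{Step 3: the size of the updates.}
If $\chi_k=0$, then $\E_k(q^k)^2\leq(r^k)^2/((1-h)a^{k-1})\leq2$. So in all cases $\E_k(q^k)^2\leq2+\chi_k/h$. Summing Eq.~(\ref{eq:usq}), first without and then with the slowly varying weight $R_k$, gives
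\begin{equation}\label{eq:size}
\sum_{k<T}\E\|u^k\|^2\leq4mT+\frac{2m\mathcal B}h,\qquad
\sum_{k<T}\E R_k\|u^{k-1}\|^2\leq C\Big(\mathcal R+\frac{\mathcal B}h\Big).
\end{equation}

\paragraph{Step 4: the mean of the updates.}
Let $z^k=w^k-\frac{\mu\eta}{1-\mu}u^{k-1}$. By Eq.~(\ref{eq:urec}), $z^{k+1}=z^k-\eta y^k$, where
\[
y^k=\frac{u^k-\mu u^{k-1}}{1-\mu}=(1+\omega^k)\frac{d^k}{\sqrt{a^{k-1}}}+\frac{\mu}{1-\mu}\,\omega^ku^{k-1}.
\]
We always have $|\omega^k|\leq Ch\big(1+((d^k)^2+\epsilon)/a^{k-1}\big)$. If $\chi_k=0$, it follows that $\E_k|\omega^k|$ and $\E_k|\omega^kd^k|/\sqrt{a^{k-1}}$ are at most $Ch$. In that case we also have $|x^k/\sqrt{a^{k-1}}-\phi(x^k)|\leq\delta|\phi(x^k)|$. If $\chi_k=1$, we use $\|y^k\|\leq Ch^{-1/2}$. Altogether,
\[
\|\E_ky^k-\phi(x^k)\|\leq\delta\|\phi(x^k)\|+Ch(1+\|u^{k-1}\|)+Ch^{-1/2}\chi_k .
\]
Write $P_k=P(w^k)$. Eqs.~(\ref{eq:angle}) and (\ref{eq:elem}) give $\|\phi(x^k)\|\geq c\|\nabla V(w^k)\|/R_k$, and hence
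\begin{equation}\label{eq:RP}
\|\nabla V(w^k)\|^2\leq CR_kP_k,\qquad R_k\leq C(1+P_k).
\end{equation}
Using $\delta K=1/8$ for the first error term, and Eq.~(\ref{eq:RP}) with Young's inequality for the second, we obtain
\begin{equation}\label{eq:drift}
\ip{\nabla V(w^k)}{\E_ky^k}\geq\tfrac34P_k-Ch^2R_k(1+\|u^{k-1}\|^2)-Ch^{-1/2}R_k\chi_k .
\end{equation}

\paragraph{Step 5: summation.}
By smoothness,
\[
V(z^{k+1})\leq V(z^k)-\eta\ip{\nabla V(w^k)}{y^k}+L_V\eta^2\Big(\frac{\mu}{1-\mu}\|u^{k-1}\|\,\|y^k\|+\frac12\|y^k\|^2\Big).
\]
Since $\sum_{k<T}\|y^k\|^2\leq4(1-\mu)^{-2}\sum_{k<T}\|u^k\|^2$, the last bracket sums to at most $4(1-\mu)^{-2}\sum_{k<T}\|u^k\|^2$. Put $\mathcal P=\sum_{k<T}\E P_k$. Eqs.~(\ref{eq:size}) and (\ref{eq:drift}), together with $\eta\leq h$, give
\[
\E V(z^T)+\tfrac34\eta\mathcal P\leq V(w^0)+\frac{16mL_V\eta^2T}{(1-\mu)^2}+C\eta\big(h^2\mathcal R+h^{-1/2}\mathcal B\big).
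\]
By Eqs.~(\ref{eq:bad}) and (\ref{eq:RP}), the last term is at most $C\theta+C\eta h^2(T+\mathcal P)$. For small $h$, the part containing $\mathcal P$ is at most $\eta\mathcal P/4$, and we move it to the left. Finally, $V\geq0$ implies $\|\nabla V\|^2\leq2L_VV$. Hence
\[
V(w^T)\leq2V(z^T)+L_V\|w^T-z^T\|^2\leq2V(z^T)+C\theta,
\]
and the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
By Proposition~\ref{prop:key}, there is $x$ such that $g=Bx$ satisfies $\ip g{\phi(x)}<0$. Choose $\rho>0$ so small that the function $\ell(z)=\ip gz-\rho\|z\|$ has $3b:=\ell(-\phi(x))>0$. The function $\ell$ is superadditive and positively homogeneous, and it is Lipschitz with constant $\lambda=\|g\|+\rho$.

Let $\mathcal K$ be the convex hull of $g$ and the ball $\{\|y\|\leq\rho\}$, and define
\[
F(w)=\max_{y\in\mathcal K}\Big(\ip yw-\frac12\|y\|^2\Big),\qquad U=\{w:\ell(w-g)>0\}.
\]
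The function $F$ is convex. Its gradient is the projection onto $\mathcal K$, so it is $1$-smooth. It is coercive, and its only minimizer is $0$. If $w\in U$, then $\ip{w-g}{y-g}\leq0$ for all $y\in\mathcal K$. Therefore
\begin{equation}\label{eq:cone}
\nabla F(w)=g\quad\text{and}\quad F(w)=\ip gw-\tfrac12\|g\|^2\geq\ell(w-g)\qquad\text{for }w\in U .
\end{equation}
Now run Algorithm~\ref{alg} from $w^0\in U$ with $\nabla F$ replaced by the constant $g$. We will show that, with probability tending to one, $\ell(w^k-g)>b\eta k$ for all $k$. By Eq.~(\ref{eq:cone}) and induction, this run then coincides with the run on $F$, which proves the theorem.

Extend the noise sequence to all $k\in\Z$. Put $d^k=x+B^{-1}\xi^k$ and $r=\sqrt{x^2+s^2}$, and define the stationary ergodic sequences
\[
\tilde p^k=(1-\mu)\sum_{j\geq0}\mu^jd^{k-j},\qquad \tilde v^k=h\sum_{j\geq0}(1-h)^j(d^{k-j})^2,\qquad \tilde u^k=\frac{\tilde p^k}{\sqrt{\tilde v^k+\epsilon}} .
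\]
We split $u^k=\tilde p^k/r+(\tilde u^k-\tilde p^k/r)+(u^k-\tilde u^k)$ and treat the three terms in turn. We use that $t\mapsto(t+\epsilon)^{-1/2}$ is bounded and Lipschitz on $[0,\infty)$.

First, $\E\tilde p^k/r=\phi(x)$. By the ergodic theorem,
\[
M_1=\sup_{k\geq0}\Big[2bk-\ell\Big(-\sum_{0\leq j<k}\tilde p^j/r\Big)\Big]
\]
is almost surely finite. It does not depend on $h$ or $\eta$.

Second, each coordinate of $\tilde v^k+\epsilon$ has mean $r_i^2$ and variance $O(h)$. By Cauchy--Schwarz, $W_k=\|\tilde u^k-\tilde p^k/r\|$ has mean at most $C\sqrt h$. The maximal ergodic inequality states that a stationary nonnegative sequence satisfies $\mathbb P(\sup_{k\geq1}\frac1k\sum_{0\leq j<k}W_j>t)\leq\E W_0/t$. So with probability at least $1-C\sqrt h$, we have $\lambda\sum_{0\leq j<k}W_j\leq bk$ for all $k$.

Third, $\tilde p^k-p^k=\mu^{k+1}\tilde p^{-1}$ and $\tilde v^k-v^k=(1-h)^{k+1}\tilde v^{-1}$. By Cauchy--Schwarz, $\E\|u^k-\tilde u^k\|\leq C(\mu^k+(1-h)^k)$. So $M_2=\lambda\sum_{k\geq0}\|u^k-\tilde u^k\|$ has mean at most $C/h$.

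Combining the three estimates, with probability at least $1-C\sqrt h$ we have
\[
\ell(w^k-g)\geq\ell(w^0-g)-\eta(M_1+M_2)+b\eta k\qquad\text{for all }k\geq0 .
\]
Since $\eta(M_1+M_2)\to0$ in probability as $\eta/h\to0$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:noise}(ii)}
We begin with an elementary bound for two directions.

\begin{lemma}\label{lem:two}
Let $y,z$ be unit vectors at angle $\vartheta$, and let $\Sigma\succ0$ have condition number at most $\kappa$. Put $a^2=\ip y{\Sigma y}$ and $b^2=\ip z{\Sigma z}$, with $a,b>0$. Then $|a/b-b/a|\leq(\sqrt\kappa-1/\sqrt\kappa)\sin\vartheta$.
\end{lemma}

\begin{proof}
Restrict the form to a plane containing $y$ and $z$, and rescale it. We may then assume that $\Sigma=\operatorname{diag}(1,\lambda)$ with $1\leq\lambda\leq\kappa$, $y=(\cos t,\sin t)$ and $z=(\cos t',\sin t')$. We have
\[
a^2-b^2=(\lambda-1)\sin(t-t')\sin(t+t').
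\]
Cauchy--Schwarz for the vectors $(\cos t,\sqrt\lambda\sin t)$ and $(\sqrt\lambda\sin t',\cos t')$ gives $ab\geq\sqrt\lambda\,|\sin(t+t')|$. Hence $|a^2-b^2|\leq(\sqrt\lambda-1/\sqrt\lambda)\,ab\sin\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(ii)]
Let $y,z$ be consecutive rows of $\A^{-1}$. They have equal length; let $\vartheta$ be their angle. Put $f(t)=1+2\sigma-2\sigma\cos t$. Differentiating the identity $\sigma\sin t/f(t)=\sum_{k\geq1}\alpha^k\sin kt$ gives
\[
\frac{(1+2\sigma)\cos t-2\sigma}{f(t)^2}=\frac1\sigma\sum_{k\geq1}k\alpha^k\cos kt .
\]
Average over $t=2\pi j/m$, $0\leq j<m$. By Parseval's identity,
\[
(1+2\sigma)\ip yz-2\sigma\|y\|^2=\frac1\sigma\sum_{l\geq1}lm\,\alpha^{lm}>0 .
\]
Thus $\cos\vartheta>2\sigma/(1+2\sigma)$ and $\sin\vartheta<\sqrt{1+4\sigma}/(1+2\sigma)$. Adding $\epsilon$ to two variances moves their ratio toward one. So Lemma~\ref{lem:two} and the hypothesis yield
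\[
\varrho-\varrho^{-1}<\frac{(1+2\sigma)\sqrt{1+4\sigma}}{\sigma^2}=\alpha^{-2}-\alpha^2 .
\]
Hence $\varrho<\alpha^{-2}$, and Eq.~(\ref{eq:ratio}) gives $\gamma_2>0$. The last assertion holds because $\sqrt{17}-1/\sqrt{17}<4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}
Let $m=N^D$, and let $\Gamma(y)=m(B^{-1})_{0,y}$ for $y\in\Z_N^D$. This function has average one. In dimension at least two it can be nearly flat and still have a high peak.

\begin{lemma}\label{lem:peak}
If $D\geq2$, there is a sequence of pairs $(N,\sigma)$ along which $\min_y\Gamma(y)\to1$ and $\Gamma(0)\to\infty$.
\end{lemma}

\begin{proof}
The eigenvalues of $-\mathbf L_D$ are $\lambda_k=\sum_{j=1}^D4\sin^2(\pi k_j/N)$ for $k\in\Z^D\cap(-N/2,N/2]^D$. They satisfy $16\|k\|^2\leq N^2\lambda_k\leq4\pi^2\|k\|^2$. Take $\sigma=MN^2$ and write $B^{-1}=\int_0^\infty e^{-t}e^{t\sigma\mathbf L_D}\,dt$. The integrand has nonnegative entries. Discarding $t<M^{-1/2}$ and using the Fourier expansion for the other $t$, we obtain
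\[
1\geq\min_y\Gamma(y)\geq e^{-1/\sqrt M}\Big(1-\sum_{k\in\Z^D\setminus\{0\}}e^{-16\sqrt M\|k\|^2}\Big).
\]
The right side does not depend on $N$ and tends to one as $M\to\infty$. For fixed $M$,
\[
\Gamma(0)=\sum_k\frac1{1+\sigma\lambda_k}\geq\sum_k\frac1{1+4\pi^2M\|k\|^2}\longrightarrow\infty\qquad(N\to\infty),
\]
because $D\geq2$. Let $M\to\infty$, and choose $N$ large enough for each $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
We work along the sequence of Lemma~\ref{lem:peak}. The average of $|\Gamma-1|$ is at most $2(1-\min\Gamma)$, so it tends to zero. By choosing points uniformly at random, we can eventually find $y_1,\dots,y_{17}$ with $\Gamma(y_a-y_b)\leq2$ for all $a\neq b$. Define
\[
x(y)=\sum_{a=1}^{17}\Gamma(y-y_a)-\frac{17}2,\qquad t(y)=\Big(\sum_{a=1}^{17}\Gamma(y-y_a)^2\Big)^{1/2}.
\]
At each $y_a$, the ratio $x/t$ tends to $1$, since $\Gamma(0)\to\infty$. The ratio eventually lies in $[0,\sqrt{17}]$ everywhere, and it tends to $\sqrt{17}/2$ in probability at a uniformly random point. Since $Bx=m\sum_ae_{y_a}-\frac{17}2\mathbf 1$,
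\[
\frac1m\ip{Bx}{x/t}=\sum_{a=1}^{17}\frac{x(y_a)}{t(y_a)}-\frac{17}{2m}\sum_y\frac{x(y)}{t(y)}\longrightarrow17\Big(1-\frac{\sqrt{17}}4\Big)<0 .
\]
Fix $(N,\sigma)$ for which the left side is negative, and let $\Sigma=I+\nu^2\sum_ae_{y_a}e_{y_a}^\top$. As $\nu\to\infty$ we have $s/\nu\to t/m$. So $\ip{Bx}{S^{-1}x}<0$ for large $\nu$, which implies $\gamma_2<0$.
\end{proof}

\end{document}
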